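# A Short Proof of the Greenberg–Pierskalla Stability Theorem for Equality Constraints

Claude

*Autonomous unpublished manuscript*

*Greenberg and Pierskalla showed that a compact feasible region in Euclidean space is lower semicontinuous along feasible changes of the right-hand sides when the inequality constraints are continuous and explicitly quasiconvex, the equality constraints are continuous and explicitly quasimonotonic on the whole space, and a strict interiority condition holds. This paper gives a short, self-contained proof that treats all the equations at once. Under the same assumptions on the equations, the argument also extends the Evans–Gould closure criterion to compact regions on which the continuous inequality constraints can be satisfied strictly.*

CONSIDER the mathematical program

$$\text{Maximize } f(x):\quad g(x)\le \bar b,\quad h(x)=\bar e,\quad x\in E^d,$$

where $g:E^d\to E^m$ and $h:E^d\to E^k$ are continuous. Only its constraints will concern us. With vector inequalities read componentwise, put

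$$S_b=\{x:g(x)\le b\},\qquad I_b=\{x:g(x)<b\},\qquad T_e=\{x:h(x)=e\}.$$

The feasible region is $F=S_{\bar b}\cap T_{\bar e}$, and its strictly feasible part is $F^0=I_{\bar b}\cap T_{\bar e}$. Write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\eta_\epsilon(A)$ for the set of points at distance less than $\epsilon$ from $A$.

A sequence $(b^n,e^n)\to(\bar b,\bar e)$ is *feasible* if $S_{b^n}\cap T_{e^n}\ne\emptyset$ for all large $n$. The map $S\cap T$ is lower semicontinuous (*lsc*) at $(\bar b,\bar e)$ *relative to the sequence* if, for each $\epsilon>0$,

$$F\subset\eta_\epsilon(S_{b^n}\cap T_{e^n})\quad\text{for all large } n.$$

EVANS AND GOULD[2] treated inequalities alone. They proved that, when $S_{\bar b}$ is compact and $I_{\bar b}\neq\emptyset$, the map $S$ is lsc at $\bar b$ exactly when $\operatorname{cl}I_{\bar b}=S_{\bar b}$. GREENBERG AND PIERSKALLA[3] extended this work in several directions. They do not designate a main theorem. We take it to be their Theorem 4, on systems of equations, which has the longest chain of supporting results. Its proof uses a theorem and a lemma of Evans and Gould, a separate theorem for one equation, and an induction on the number of equations.

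In what follows we (1) prove that theorem using only continuity, compactness, and the definitions, (2) show why the proof must use the whole space, and (3) obtain from the same argument a criterion that covers functional perturbation of the inequalities. All proofs are in the appendix.

## EQUALITY CONSTRAINTS

LET $u$ be a real function, and let $r$ denote any point of the open segment joining two points $p$ and $q$. The function is *explicitly quasiconvex* if always $u(r)\le\max\{u(p),u(q)\}$, with strict inequality when $u(p)\ne u(q)$. It is *explicitly quasimonotonic* if both $u$ and $-u$ are explicitly quasiconvex, that is, if

$$u(r)\text{ lies between }u(p)\text{ and }u(q),\text{ strictly so when }u(p)\ne u(q).\tag{M}$$

Here "between" allows either order and includes the endpoints.

**THEOREM 1** (Greenberg and Pierskalla[3]). *Suppose that*

1. *$S_{\bar b}$ is compact;*
2. *there are points $p,q\in I_{\bar b}$ with $h_i(p)=h_i(q)=\bar e_i$ for $i<k$ and $h_k(p)<\bar e_k<h_k(q)$;*
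3. *each $g_i$ is continuous and explicitly quasiconvex on $E^d$;*
4. *each $h_i$ is continuous and explicitly quasimonotonic on $E^d$.*

*Then $S\cap T$ is lsc at $(\bar b,\bar e)$ relative to every feasible sequence.*

The proof rests on two facts about the equations alone. The first says that their solution sets are parallel.

**LEMMA 1.** *Under hypothesis 4, if $h(z+w)=h(z)$ for one point $z$, then $h(x+w)=h(x)$ for every $x$.*

**LEMMA 2.** *Under hypothesis 4, let $z\in T_{\bar e}$ and $e^n\to\bar e$, with $T_{e^n}\ne\emptyset$. If $z^n$ is a point of $T_{e^n}$ nearest to $z$, then $z^n\to z$.*

The idea is that, if the nearest points stayed away from $z$, their limiting direction would lie along $T_{\bar e}$. By Lemma 1 they could then be slid back in that direction and brought nearer still. The theorem follows because strictly feasible points are dense in $F$, and strict inequalities survive small displacements.

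Several ingredients have precedents. The passage from density of strictly feasible points to lower semicontinuity, and its application to quasiconvex constraints, are due to Evans and Gould; *see* also HOGAN.[4] The limit taken in Lemma 1 is the usual one for recession directions of closed convex sets, as in ROCKAFELLAR[5] (Section 8).

Lemma 1 is also a consequence of a known representation: a continuous function that is both quasiconvex and quasiconcave on $E^d$ has the form $\phi(a\cdot x)$ with $\phi$ monotone (BOYD AND VANDENBERGHE,[1] Exercise 3.46). This suggests another route to Theorem 1. One establishes the representation by identifying the level sets as half-spaces, shows that each nonconstant $\phi$ has a continuous inverse, and applies the stability of consistent linear systems. The proof given here needs none of these steps.

## THE ROLE OF THE DOMAIN

THE INDUCTION in reference 3 turns the last equation into an inequality and applies the theorem to the remaining $k-1$ equations. Hypothesis 2 is not checked for the smaller system, and it need not be inherited.

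*Example.* In $E^3$ take

$$g(x)=|x-(2,0,0)|^2,\qquad \bar b=1,\qquad h(x)=(x_2,\,x_2,\,x_3),\qquad \bar e=0.$$

Hypothesis 2 holds at the points $(2,0,\pm\frac12)$. It fails for the first two equations, since $h_1=0$ forces $h_2=0$.

Here one could discard the repeated equation, but that is legitimate only for a global reason. To see this, restrict the domain to the half-space $x_1>0$ and take instead

$$h(x)=(x_2,\ x_2/x_1,\ x_3).$$

Each component is affine or linear fractional, so it satisfies (M). All four hypotheses hold on this convex domain, and $F=\{(x_1,0,0):1\le x_1\le3\}$. Now let $b^n=1$ and $e^n=(2/n,1/n,0)$. For $n\ge2$ the perturbed region is the single point $(2,2/n,0)$, whose distance from $(1,0,0)\in F$ exceeds 1. Lower semicontinuity fails.

Thus no argument that works on every open convex domain can prove Theorem 1. Our proof uses the whole space in Lemma 1, where a point is sent to infinity along a line.

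## FUNCTIONAL STABILITY

HYPOTHESES 2 and 3 serve only to make $F^0$ nonempty and dense in $F$. The argument therefore gives more than Theorem 1.

**THEOREM 2.** *Let $g$ be continuous, let $h$ satisfy hypothesis 4, let $F$ be compact, and let $F^0\ne\emptyset$. The following are equivalent:*

(a) $\operatorname{cl}F^0=F$.

(b) *$S\cap T$ is lsc at $(\bar b,\bar e)$ relative to every feasible sequence.*

(c) *Whenever continuous functions $g^n$ converge uniformly to $g$, and $e^n\to\bar e$ with $T_{e^n}\ne\emptyset$ for large $n$, we have, for each $\epsilon>0$ and all large $n$,*

$$F\subset\eta_\epsilon(\{x:g^n(x)\le\bar b,\ h(x)=e^n\}).$$

The case of no equations is allowed, with $T_e=E^d$. The equivalence of (a) and (b) is then the Evans–Gould criterion, and that of (b) and (c) is Theorem 1(b) of reference 3. We claim no simplification of the upper semicontinuity results in that paper.

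## APPENDIX

*Proof of Lemma 1.* Assume $w\ne0$. Let $u$ be a component of $h$, and put $c=u(z)=u(z+w)$. Then $u=c$ on the whole line through $z$ and $z+w$, since three distinct collinear points with values $c$, $c$, and $c'\ne c$ violate (M) in any order. For any $x$ and $0<t<1$,

$$x\pm w+t(z-x)=(1-t)x+t(z\pm w/t),$$

so the value of $u$ at this point lies between $u(x)$ and $c$. Letting $t\to0$ shows that $u(x\pm w)$ lies between $u(x)$ and $c$.

Use the plus sign at $x$ and the minus sign at $x+w$. Each of $u(x)$ and $u(x+w)$ then lies between the other and $c$, so they are equal. ∎

*Proof of Lemma 2.* Nearest points exist because $T_{e^n}$ is closed and nonempty. If $z^n\not\to z$, pass to a subsequence on which $|z^n-z|\ge\delta>0$ and

$$w^n=\delta\,\frac{z^n-z}{|z^n-z|}$$

converges, say to $w$. The point $z+w^n$ is on the segment from $z$ to $z^n$, so $h_i(z+w^n)$ lies between $\bar e_i$ and $e_i^n$. Hence $h(z+w)=\bar e=h(z)$, and Lemma 1 gives $z^n-w\in T_{e^n}$. But for large $n$,

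$$|z^n-w-z|\le|z^n-z|-\delta+|w^n-w|<|z^n-z|,$$

contrary to the choice of $z^n$. ∎

*Proof of Theorem 1.* On the segment from $p$ to $q$ we have $g<\bar b$ by quasiconvexity, and $h_i=\bar e_i$ for $i<k$ by (M). By continuity $h_k=\bar e_k$ somewhere on it, which gives a point $z^0\in F^0$.

For any $x\in F$, the open segment from $x$ to $z^0$ lies in $F^0$. Indeed, $h=\bar e$ there by (M). Also $g_i<\bar b_i$ there, by quasiconvexity if $g_i(x)<\bar b_i$ and by explicit quasiconvexity if $g_i(x)=\bar b_i$. Thus $F^0$ is dense in $F$.

Now take a feasible sequence and $\epsilon>0$. Cover the compact set $F$ by finitely many open balls of radius $\epsilon/2$ with centers in $F^0$. For each center $z$, Lemma 2 supplies points $z^n\in T_{e^n}$, defined for large $n$, with $z^n\to z$. Consequently

$$g(z^n)-b^n\to g(z)-\bar b<0.$$

For all large $n$, therefore, every center is within $\epsilon/2$ of a point of $S_{b^n}\cap T_{e^n}$. Hence $F\subset\eta_\epsilon(S_{b^n}\cap T_{e^n})$. ∎

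*Proof of Theorem 2.* For (a)⇒(c), repeat the last paragraph of the preceding proof, using $g^n(z^n)\to g(z)<\bar b$. (When there are no equations, take $z^n=z$.)

For (c)⇒(b), take $g^n=g+\bar b-b^n$.

For (b)⇒(a), take $b^n=\bar b-\mathbf 1/n$ and $e^n=\bar e$. This sequence is feasible because $F^0\ne\emptyset$, and $S_{b^n}\cap T_{e^n}\subset F^0$. So $F\subset\eta_\epsilon(F^0)$ for every $\epsilon>0$. Since $F$ is closed and contains $F^0$, (a) follows. ∎
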